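# A restarted full Nesterov–Todd step algorithm for monotone second-order cone complementarity problems, with a Newton step count polynomial in the dimension and in log log(1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone linear complementarity problems in dimension $n$ over any product of second-order cones and half-lines. A solution with eigenvalues at most $\rho$ is assumed to exist. No interior-point, nondegeneracy or strict complementarity condition is imposed. Let $L$ be the logarithm of the largest of $n$, $\rho$, the norm of the matrix and $1/\epsilon$. We give a restarted infeasible interior-point algorithm that finds an $\epsilon$-solution with a number of full Nesterov–Todd steps polynomial in $n$ and $\log L$. The restart points come from a purely combinatorial subproblem that does not involve the numerical data. This subproblem lies in the polynomial hierarchy, and we do not claim to solve it in polynomial time. From one suitable starting point, described by $O(n\log L)$ bits, no restart is needed. It follows that exact second-order cone feasibility belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and that every strictly feasible rational instance has an interior solution computed by a straight-line program of polynomial length.

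**Keywords:** Monotone linear complementarity problem, infeasible interior-point algorithm, second-order cone, exact feasibility.

**MSC(2020):** Primary: 90C33; Secondary: 90C51, 68Q25.

## 1. Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of dimension $n\ge2$ and rank $r$, with cone of squares $\mathcal K$, inner product $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$ and associated norm $\|\cdot\|$. For a linear map $M$ on $V$ and $q\in V$, the symmetric cone linear complementarity problem asks for $x,s\in\mathcal K$ with
$$s=Mx+q,\qquad x\circ s=0. \tag{SCLCP}$$
An *$\epsilon$-solution* is a pair $x,s\in\mathcal K$ with $\|s-Mx-q\|\le\epsilon$ and $\langle x,s\rangle\le\epsilon$.

**Assumption 1.**

1. $M$ is monotone: $\langle u,Mu\rangle\ge0$ for all $u$.
2. $\mathcal K$ is a product of half-lines and second-order cones, of any number and dimensions.
3. SCLCP has a solution $(x^\circ,s^\circ)$ with eigenvalues at most $\rho$.

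We are given an integer $L$ with
$$\Gamma:=2^L\ge\max\{4n,\ \rho,\ 1+\|M\|,\ 1/\epsilon\}. \tag{1.1}$$

Roos [16] introduced infeasible interior-point methods with full Newton steps. Gu et al. [9] carried them over to symmetric cones using the Nesterov–Todd (NT) direction. Kheirfam and Mahdavi-Amiri [10] treated SCLCP and stated an $O(rL)$ iteration bound. Homogeneous models give a bound of order $\sqrt r\log(1/\epsilon)$ [20].

These bounds are linear in $L$, which is an obstacle to exact solution. Inequalities such as $y_{i+1}\ge y_i^2$ produce doubly exponential numbers, so exact questions about second-order cones require $L$ to be exponential in $n$.

Faster convergence is known under regularity conditions such as strict complementarity [12], and for linear optimization with bounds that involve a condition number of the matrix [13, 19]. In general, one central path is not enough. Allamigeon et al. [1] give linear programs with $\log L=O(n)$ on which following the path takes $2^{\Omega(n)}$ steps. A strongly polynomial algorithm for linear programming has recently been announced [21]. It concerns the polyhedral case and is not used here.

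The algorithm of [10] starts from $(\rho_pe,\rho_de)$, and when it breaks down it certifies that the two numbers $\rho_p,\rho_d$ were badly chosen. We use a separate pair of numbers for every second-order cone and search for the right ones. This gives the following results.

1. Under Assumption 1, some starting point described by $r$ integers in $[-5L,5L]$ leads to an $\epsilon$-solution in $O\big(n(r\log n+\log L)\log L\big)$ full NT-steps.
2. Without knowledge of this point, $O(r^2\log L)$ runs of that length suffice (Theorem 3.9).
3. Exact second-order cone feasibility has polynomial-size *Boolean* certificates for both answers, verifiable in polynomial time with unit-cost rational arithmetic. Strictly feasible instances have solutions of polynomial straight-line complexity (Theorem 4.2).

To our knowledge, no step bound polynomial in $n$ and $\log L$ was known for second-order cones without regularity conditions. For exact feasibility, Ramana's duality theory [15] gives certificates consisting of *real numbers*. Whether solutions of exponential bit size can be represented in polynomial space is a question studied for semidefinite systems by Pataki and Touzov [14]. Result 3 answers it for strictly feasible second-order cone systems, with straight-line programs as the representation.

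The results have three limits. Arithmetic is exact, and bit complexity is not improved. In result 2, selecting the restart points takes no NT-steps, but our polynomial-time selection rule uses an oracle from the polynomial hierarchy. Finally, simple factors of rank three or more are not covered.

Several ideas come from earlier work. Learning about a solution from a failed run is the principle of Chubanov's method and its second-order cone version [11], where each failure gains a constant factor. Our restart rule adapts the balanced points that Chen, Li and Yannakakis [5] use for $\ell_\infty$-contractions. The analysis of one run is a noncommutative analogue of the treatment of straight and polarized path segments in [2, 13, 19].

Section 2 collects the preliminaries. Section 3 presents and analyzes the algorithm, and Section 4 treats exact feasibility.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

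We use the following facts from [7]. The identity is $e$, and $x\preceq y$ means $y-x\in\mathcal K$. The quadratic representation is $P(u)y=2u\circ(u\circ y)-u^2\circ y$.

For $u\in\operatorname{int}\mathcal K$, the map $G=P(u)$ is a self-adjoint automorphism of $\mathcal K$ with eigenvalues between $\lambda_{\min}(u)^2$ and $\lambda_{\max}(u)^2$. It satisfies
$$G^{1/2}=P(u^{1/2}),\qquad G^{1/2}e=u,\qquad (Gx)^{-1}=G^{-1}x^{-1},\qquad P(Gx)=GP(x)G.$$
Inversion reverses the order on $\operatorname{int}\mathcal K$, and its derivative at $u$ is $-P(u)^{-1}$.

An idempotent $b$, with complement $b'=e-b$, gives the orthogonal Peirce decomposition $V=V_b\oplus V_h\oplus V_{b'}$. The map $P(b+tb')$ multiplies these three spaces by $1,t,t^2$, respectively. For $t=-1$ it is an algebra automorphism.

Under Assumption 1, each factor of $V$ is either $\mathbb R$ or a space $\mathbb R\times\mathbb R^{k}$ with $x\circ y=(x^Ty,\ x_0\bar y+y_0\bar x)$. We fix a Jordan frame $c_1,\dots,c_r$ and split its indices into two sets:

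- $\mathcal I$ indexes the element $1$ of each half-line and the element $\frac12(1,1,0,\dots,0)$ of each second-order cone.
- $\mathcal J$ indexes the element $\frac12(1,-1,0,\dots,0)$ of each second-order cone.

**Lemma 2.1.** *If $x\in\operatorname{int}\mathcal K$ and $y\in\mathcal K$, then $\|P(x)^{-1/2}y\|\le\langle x^{-1},y\rangle$ and $y\preceq\langle x^{-1},y\rangle x$.*

*Proof.* The element $P(x)^{-1/2}y$ lies in $\mathcal K$ and has trace $\langle x^{-1},y\rangle$. ∎

### 2.2. The central path

If $s=Mx+h$ holds for some $x,s\in\operatorname{int}\mathcal K$, then for every $\mu>0$ it holds for a unique interior pair with $s=\mu x^{-1}$. This pair is the *$\mu$-center* [8]. Whenever $s-Mx=s'-Mx'$, monotonicity gives
$$\langle x,s'\rangle+\langle x',s\rangle\le\langle x,s\rangle+\langle x',s'\rangle. \tag{2.1}$$

We measure proximity by
$$\delta(x,s;\mu):=\|P(x)^{1/2}s/\mu-e\|,$$
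with $\delta=\infty$ if $x\notin\operatorname{int}\mathcal K$. For $y=s/\mu-x^{-1}$ we have $\delta^2=\langle y,P(x)y\rangle$. Hence $\delta^2$ is computable by rational operations, and
$$\delta(Gx,tG^{-1}s;t\mu)=\delta(x,s;\mu)\qquad(G=P(u),\ u\in\operatorname{int}\mathcal K,\ t>0). \tag{2.2}$$
If $\delta\le\frac14$, then
$$\tfrac34\mu x^{-1}\preceq s\preceq\tfrac54\mu x^{-1},\qquad \tfrac34\mu s^{-1}\preceq x,\qquad\langle x,s\rangle\le\tfrac54r\mu. \tag{2.3}$$

**Lemma 2.2.** *Suppose that $s-Mx=s'-Mx'$ and that both pairs have proximity at most $\delta\le\frac14$ for the same $\mu$. Then $\|P(x)^{-1/2}x'-e\|\le8\delta$.*

*Proof.* By (2.2) we may take $x=e$ and $\mu=1$. Write $s=e+f$ and $s'=x'^{-1}+P(x')^{-1/2}f'$, with $\|f\|,\|f'\|\le\delta$. Put $a=\|x'^{1/2}-x'^{-1/2}\|$. The eigenvalues of $x'^{\pm1/2}$ are at most $1+a$, so $\|x'^{\pm1}-e\|\le a(1+a)$. Thus
$$0\le\langle x'-e,s'-s\rangle=-a^2+\langle e-x'^{-1},f'\rangle-\langle x'-e,f\rangle\le-a^2+2\delta a(1+a).$$
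This gives $a\le4\delta\le1$, and so $\|x'-e\|\le8\delta$. ∎

### 2.3. The NT-step

The pair $(x,\mu x^{-1})$ has NT-scaling point $x/\sqrt\mu$. The full NT-step from this pair toward the equation $s=Mx+h$ is $x^+=x+\Delta x$, where
$$\big(M+\mu P(x)^{-1}\big)\Delta x=\mu x^{-1}-Mx-h. \tag{2.4}$$
It takes $O(n^3)$ rational operations.

**Lemma 2.3.** *Let $x\in\operatorname{int}\mathcal K$, and let $s'=Mx'+h$ be any pair with*
$$\beta:=\|P(x)^{-1/2}(x'-x)\|+\|P(x)^{1/2}s'/\mu-e\|<1.$$
*Then $\delta(x^+,Mx^++h;\mu)\le\beta^2$. In particular, $x'=x$ gives quadratic convergence of $\delta$.*

*Proof.* Put $d=P(x)^{-1/2}\Delta x$ and $\overline M=P(x)^{1/2}MP(x)^{1/2}/\mu$. Then (2.4) reads
$$(I+\overline M)d=\big(e-P(x)^{1/2}s'/\mu\big)+\overline MP(x)^{-1/2}(x'-x).$$
Since $\|u+\overline Mu\|^2\ge\|u\|^2+\|\overline Mu\|^2$, both $(I+\overline M)^{-1}$ and $(I+\overline M)^{-1}\overline M$ have norm at most one. So $\|d\|\le\beta$. Moreover, $x^+=P(x)^{1/2}(e+d)$ and $Mx^++h=\mu P(x)^{-1/2}(e-d)$. By (2.2), the new proximity is $\|d^2\|\le\beta^2$. ∎

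## 3. A restarted infeasible full NT-step method

### 3.1. The perturbed problems

Set
$$\mu^*=\Gamma^{-3},\qquad\mu^0=\Gamma^{9},\qquad\nu^*=\mu^*/\mu^0,\qquad q'=q+\mu^*(e-Me).$$
The interior pair $(x^\circ+\mu^*e,\ s^\circ+\mu^*e)$ satisfies $s=Mx+q'$. This equation therefore has a $\mu^*$-center $(x^*,s^*)$, which is used only in the analysis. Applying (2.1) to these two pairs gives
$$\mathrm{Tr}(x^*+s^*)\le 2r+2r\rho\le\Gamma^2.$$
Since $s^*=\mu^*(x^*)^{-1}$, all eigenvalues of $x^*$ and $s^*$ lie in $[\Gamma^{-5},\Gamma^2]$.

For any pair, define
$$z_i(x,s)=\langle c_i,x\rangle\quad(i\in\mathcal I),\qquad z_i(x,s)=\langle c_i,s\rangle\quad(i\in\mathcal J).$$
Put $z_i^*=z_i(x^*,s^*)$ and $\xi_i^*=\lceil\log_2(16r^2z_i^*)\rceil$. The unknown vector $\xi^*$ belongs to the grid
$$\mathcal G=\{-5L,\dots,5L\}^r.$$
Every grid vector is given an extra coordinate with index $0$ and value $0$. For $p\in\mathcal G$ and $0\le i\le r$, define the *pyramid*
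$$\mathcal P_i(p)=\Big\{\xi\in\mathcal G:\ \xi_i-p_i=\max_{0\le j\le r}(\xi_j-p_j)\Big\}.$$

A guess $p\in\mathcal G$ determines the numbers $\rho_i=2^{p_i}$ and the starting point
$$x^0=\sum_{i\in\mathcal I}\rho_ic_i+\sum_{i\in\mathcal J}\frac{\mu^0}{\rho_i}c_i,\qquad s^0=\mu^0(x^0)^{-1}.$$
Thus $z_i(x^0,s^0)=\rho_i$. With $r^0=s^0-Mx^0-q'$, the perturbed problems have the form used in [10]:
$$s=s_\nu(x):=Mx+q'+\nu r^0,\qquad\mu=\nu\mu^0,\qquad\nu^*\le\nu\le1. \tag{3.1}$$
Write $\delta(x,\nu)=\delta(x,s_\nu(x);\nu\mu^0)$, and let $N_\nu(x)$ be the result of the step (2.4) for (3.1). Finally, put
$$T(x,s)=\big(\langle s^0,x\rangle+\langle x^0,s\rangle\big)/\mu^0.$$

### 3.2. The algorithm

Let $\theta=1/(16r)$ and $m=\lceil\log_2(6L)\rceil$. By Lemma 2.3, $m$ centering steps, denoted by $N_\nu^m$, reduce the proximity from $\frac14$ to at most $\nu^*$. A run either outputs a pair or returns an index in $\{0,\dots,r\}$.

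**Algorithm 1: Run($p$).**

1. Set $x:=x^0$ and $\nu:=1$.
2. While $\nu>\nu^*$, perform the following main iteration.
   - *Feasibility step.* Set $\nu^+:=\max\{(1-\theta)\nu,\nu^*\}$ and $x^+:=N_{\nu^+}(x)$. If $\delta(x^+,\nu^+)>\frac14$, **return** $0$.
   - *Centering steps.* Set $x^+:=N^m_{\nu^+}(x^+)$.
   - *Extrapolation.* For every $\alpha=2^{-2^j}$, $j=0,1,\dots$, with $\alpha\nu\ge\nu^*$, form $x_\alpha=x+\frac{1-\alpha}{\theta}(x^+-x)$. Accept $\alpha$ if $\delta(x_\alpha,\alpha\nu)\le\frac14$. If any value is accepted, take the smallest and set $\nu^+:=\alpha\nu$, $x^+:=N^m_{\nu^+}(x_\alpha)$.
   - *Tests.* Set $(x,\nu):=(x^+,\nu^+)$ and $s:=s_\nu(x)$. If $T(x,s)>3r$, **return** $0$. If $z_i(x,s)<\rho_i/(5r)^3$ for some $i$, **return** $i$.
3. If $T(x,s)>\frac12$, **return** $0$. Otherwise **output** $(x-\nu x^0,\ s-\nu s^0)/(1-\nu)$.

Call $p\in\mathcal G$ *balanced* for $\mathcal C\subseteq\mathcal G$ if $|\mathcal C\cap\mathcal P_i(p)|\ge|\mathcal C|/(4(r+1))$ for every $i=0,\dots,r$.

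**Algorithm 2: Restarts.**

1. Set $\mathcal C:=\mathcal G$.
2. Select a balanced point $p$ for $\mathcal C$ and call Run($p$).
3. If the run outputs a pair, stop. If it returns $i$, set $\mathcal C:=\mathcal C\setminus\mathcal P_i(p)$ and go to step 2.

The set $\mathcal C$ is stored as the list of pairs $(p,i)$ obtained so far.

The starting point and the iterates that pass the tests in step 2 are called *regular*. They satisfy (3.1) and
$$\delta(x,\nu)\le\nu^*,\qquad T(x,s)\le3r,\qquad z_i(x,s)\ge\rho_i/(5r)^3\quad(1\le i\le r). \tag{3.2}$$

**Lemma 3.1.** *For every $p\in\mathcal G$, a pair output by Run($p$) is an $\epsilon$-solution.*

*Proof.* By (2.3), $\nu\langle x^{-1},x^0\rangle\le\frac43T(x,s)<1$. Lemma 2.1 gives $x-\nu x^0\in\mathcal K$, and likewise $s-\nu s^0\in\mathcal K$. The output satisfies $s=Mx+q'$, so its residual has norm $\mu^*\|e-Me\|\le\epsilon$. Its gap is at most $\langle x,s\rangle/(1-\nu^*)^2\le2r\mu^*\le\epsilon$. ∎

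### 3.3. Analysis of the feasibility step and the tests

Fix $p$. Put $R=2^{\max_{0\le j\le r}(\xi_j^*-p_j)}\ge1$ and $T^*=T(x^*,s^*)$. The number $T^*$ is the sum of the $r$ terms $z_i^*/\rho_i\le R/(16r^2)$ and of $r$ further terms, each at most $\Gamma^5\Gamma^2/\mu^0\le1/(16r^2)$. Hence
$$T^*\le R/(8r). \tag{3.3}$$

The next inequality is Lemma 3.6 of [10] with a center in place of a solution.

**Lemma 3.2.** *Let $s=s_\nu(x)$ and $\delta(x,\nu)\le\frac14$. Put $(x',s')=\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$. Then*
$$\langle x',s\rangle+\langle x,s'\rangle\le\mu\big(\tfrac94r+(1-\nu)T^*\big).$$

*Proof.* We have $s'=s_\nu(x')$. Since $\mu^*\le\mu$,
$$\langle x',s'\rangle=\nu r\mu+(1-\nu)\mu T^*+(1-\nu)^2r\mu^*\le\mu\big(r+(1-\nu)T^*\big).$$
Now apply (2.1) and (2.3). ∎

**Lemma 3.3.** *If $\xi^*\in\mathcal P_i(p)$, then Run($p$) does not return $i$.*

*Proof.* First let $i\ge1$. Then $z_i^*/\rho_i>R/(32r^2)$, so $T^*\le4rz_i^*/\rho_i$ by (3.3). At a tested iterate put
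$$y=z_i(x',s')/\rho_i=\nu+(1-\nu)z_i^*/\rho_i\ge1/(32r^2).$$
If $i\in\mathcal I$, then (2.3) and Lemma 2.1 give
$$\langle x',s\rangle\ge\tfrac34\mu\langle x',x^{-1}\rangle\ge\tfrac34\mu\,\frac{\langle c_i,x'\rangle}{\langle c_i,x\rangle}.$$
If $i\in\mathcal J$, the same holds with the roles of $x$ and $s$ exchanged. In both cases Lemma 3.2 yields
$$\frac{3y\rho_i}{4z_i(x,s)}\le\tfrac94r+4ry\le76r^3y.$$
Thus $z_i(x,s)\ge\rho_i/(5r)^3$, and $i$ is not returned.

Now let $i=0$. Then $R=1$ and $T^*\le1/(8r)$. There are three places where $0$ could be returned.

*The test $T>3r$.* The left side in Lemma 3.2 is at least $\mu T(x,s)$. Therefore $T(x,s)\le3r$.

*The feasibility step.* Since $T^*\le1$, Lemma 2.1 gives $x^*\preceq x^0$ and $s^*\preceq s^0$. The pair
$$(x,s)-(\nu-\nu^+)(x^0-x^*,\ s^0-s^*)$$
satisfies (3.1) for $\nu^+$. Use it as the comparison pair in Lemma 2.3. By Lemma 2.1, (2.3) and (3.2),
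$$\beta\le\frac43\,\theta\frac{\langle x^0,s\rangle}{\mu^0}+\frac1{1-\theta}\Big(\nu^*+\theta\sqrt r+\theta\frac{\langle s^0,x\rangle}{\mu^0}\Big)\le\frac43(\nu^*+4r\theta)\le\frac12.$$
So the proximity after the step is at most $\frac14$.

*The final test.* At $\nu=\nu^*$, Lemma 3.2 gives $\langle x^*,s\rangle+\langle x,s^*\rangle\le3r\mu^*$. As $(x^*,s^*)$ is a $\mu^*$-center, Lemma 2.1 gives $x\preceq3rx^*$ and $s\preceq3rs^*$. Hence $T(x,s)\le3rT^*\le\frac38$. ∎

### 3.4. Analysis of the extrapolation step

We now show that every run is short, whatever the guess $p$.

Fix a run and apply the scaling $x\mapsto P(x^0)^{-1/2}x$, $s\mapsto P(x^0)^{1/2}s/\mu^0$. It preserves monotonicity, proximity and affine combinations. It turns $T$ into $\mathrm{Tr}(x+s)$ and $z_i/\rho_i$ into $z_i$. In this subsection we may therefore assume that $x^0=s^0=e$, $\mu=\nu$ and $\rho_i=1$.

We write $a\lesssim a'$ if $a\le n^ca'$ for an absolute constant $c$. An element of $\operatorname{int}\mathcal K$ is *well scaled* if its eigenvalues and their reciprocals are $\lesssim1$.

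Let $(x_1,s_1,\nu_1)$ be the last regular iterate. It exists because every completed main iteration multiplies $\nu$ by at most $1-\theta$ or reaches $\nu^*$.

**Lemma 3.4.** *There is an idempotent $b$ such that, for every regular iterate $(x,s,\nu)$ with $\nu\le\frac12$, the elements*
$$\bar x=P(b+\nu^{-1/2}b')x,\qquad\bar s=P(\nu^{-1/2}b+b')s$$
*are well scaled.*

*Proof.* Put $C=(5r)^3$. In a half-line let $b=1$. In a second-order cone let $\lambda_1\ge\lambda_2$ be the eigenvalues of $x_1$, and let $b$ be a primitive idempotent belonging to $\lambda_1$.

In such a cone, the condition in (3.2) for the index in $\mathcal I$ gives $\lambda_1\ge1/C$. The condition for the index in $\mathcal J$, together with (2.3), gives $\frac54\nu_1/\lambda_2\ge1/C$. Using (2.3) again, we obtain on all of $V$
$$x_1\succeq b/C,\qquad s_1\succeq 3b'/(5C). \tag{3.4}$$

Let $\lambda=(\nu-\nu_1)/(1-\nu_1)\le\nu$. The pair $\lambda(e,e)+(1-\lambda)(x_1,s_1)$ satisfies (3.1) for $\nu$. Its gap is at most $\lambda^2r+3r\lambda+\frac54r\nu_1\le6r\nu$. By (2.1),
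$$\tfrac12\big(\langle x_1,s\rangle+\langle x,s_1\rangle\big)\le8r\nu.$$
With (3.4), this gives $\langle b,s\rangle+\langle b',x\rangle\lesssim\nu$. Consequently
$$\mathrm{Tr}(\bar x+\bar s)=\langle b,x\rangle+\langle b',s\rangle+\big(\langle b',x\rangle+\langle b,s\rangle\big)/\nu\lesssim1.$$
By (2.2), $\delta(\bar x,\bar s;1)\le\nu^*$. The lower bounds on the eigenvalues now follow from (2.3). ∎

Let $E=V\times V\times\mathbb R\times\mathbb R$. Split it orthogonally as $E_0\oplus E_1\oplus E_2$, where
$$E_0=V_b\times V_{b'}\times0\times\mathbb R,\quad E_1=V_h\times V_h\times0\times0,\quad E_2=V_{b'}\times V_b\times\mathbb R\times0.$$
Let $Q_j$ be the orthogonal projector onto $E_j$, and put $H=Q_1+2Q_2$. Define
$$\mathcal W=\{(x,s,\nu,\sigma):s=Mx+\nu r^0+\sigma q'\},\qquad\mathcal W_t=\exp(tH/2)\mathcal W.$$
These subspaces have dimension $l=n+2$. Let $\Pi_t$ be the orthogonal projector onto $\mathcal W_t$. The next lemma says that, away from a few values of $t$, the subspace $\mathcal W_t$ is almost invariant under $H$.

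**Lemma 3.5.** *There is a set $\mathcal B_0$ of at most $2l$ real numbers such that, if $D\ge0$ and $(t-D,t+D)$ contains no point of $\mathcal B_0$, then*
$$\|(I-\Pi_t)H\Pi_t\|^2\le(2l)^3\exp(-D).$$

*Proof.* Let $\omega\in\bigwedge^lE$ be the exterior product of a basis of $\mathcal W$. Let $\widehat H$ be the operator on $\bigwedge^lE$ induced by $H$ through the product rule. Write $\omega=\sum_{k=0}^{2l}\omega_k$ orthogonally, with $\widehat H\omega_k=k\omega_k$. Then $\mathcal W_t$ is represented by $\omega(t)=\sum_k\exp(kt/2)\omega_k$.

Let $\mathcal B_0$ be the set of breakpoints of the piecewise linear function $\max_k\{kt+\ln\|\omega_k\|^2\}$, with zero components omitted. Under the hypothesis, one index $k_0$ attains the maximum on all of $[t-D,t+D]$. The slopes are distinct integers, so at $t$ every other term is smaller by at least $D$. Hence
$$\|(\widehat H-k_0)\omega(t)\|^2\le(2l)^3\exp(-D)\|\omega(t)\|^2.$$

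For an orthonormal basis $f_1,\dots,f_l$ of $\mathcal W_t$, the component of $\widehat H(f_1\wedge\dots\wedge f_l)$ orthogonal to $f_1\wedge\dots\wedge f_l$ has squared norm $\sum_j\|(I-\Pi_t)Hf_j\|^2$. The claim follows. ∎

Put $t_1=\ln(1/\nu_1)$ and $\mathcal B=\mathcal B_0\cup\{0,t_1\}$.

**Lemma 3.6.** *There is an absolute constant $c_0$ with the following property. Let $(x,s,\nu)$ be regular, $t=\ln(1/\nu)$ and $D=\operatorname{dist}(t,\mathcal B)$. If $D\ge c_0\ln n$, then the next main iteration increases $t$ by at least $D/16$.*

*Proof.* Put $\zeta=\exp(-D/4)$. By taking $c_0\ge16$ large, we make $\zeta$ smaller than each of the finitely many fixed powers of $1/n$ needed below. Since $0,t_1\in\mathcal B$, we have $\nu\le\frac12$ and $\nu^*\le\nu\exp(-D)\le\zeta^4$. The iterate is not the last regular one, so its feasibility step succeeds, with $\nu^+=(1-\theta)\nu$.

An element $(u,v,\alpha,1)\in\mathcal W_t$ is the image of a pair satisfying the linear equation of (3.1) for $\alpha\nu$. By (2.2), that pair has proximity $\delta(u,v;\alpha)$. An element $(u,v,0,0)\in\mathcal W_t$ satisfies $\langle u,v\rangle\ge0$ by monotonicity. The image of the current iterate is $Z=(\bar x,\bar s,1,1)$, and $\|Z\|\lesssim1$ by Lemma 3.4.

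*Step 1: the components of $Z$ almost lie in $\mathcal W_t$.* Since $H$ is self-adjoint, Lemma 3.5 gives $\|H\Pi_t-\Pi_tH\|\lesssim\zeta^2$. Each $Q_j$ is a fixed quadratic polynomial in $H$. Therefore
$$\|Q_jZ-\Pi_tQ_jZ\|\lesssim\zeta^2.$$
The last two coordinates of $\Pi_tQ_2Z$ and $\Pi_tQ_0Z$ are close to $(1,0)$ and $(0,1)$. By adding multiples of these two vectors, with coefficients $\lesssim\zeta^2$ in absolute value, we obtain $Y_0,Y_1,Y_2\in\mathcal W_t$ such that $\|Y_j-Q_jZ\|\lesssim\zeta^2$ and $Y_j$ has exactly the same last two coordinates as $Q_jZ$.

*Step 2: the middle component is small.* The last two coordinates of $Y_1$ vanish. Monotonicity therefore gives $-\langle\bar x_h,\bar s_h\rangle\lesssim\zeta^2$, where the subscript denotes the component in $V_h$.

Put $y=\bar x-\bar x_h$. It is the average of $\bar x$ and $P(b-b')\bar x$, so its eigenvalues lie between the extreme eigenvalues of $\bar x$. Both $y$ and $y^{-1}$ are orthogonal to $V_h$. Integrating the derivative of inversion from $y$ to $\bar x$ gives
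$$\langle\bar x_h,\bar x^{-1}\rangle=\langle\bar x-y,\ \bar x^{-1}-y^{-1}\rangle\le-\|\bar x_h\|^2/\lambda_{\max}(\bar x)^2.$$
Also $\|\bar s-\bar x^{-1}\|\lesssim\nu^*\le\zeta^2$. Hence $\|\bar x_h\|\lesssim\zeta$. Thus $X=(y,y^{-1},1,1)$ satisfies $\|X-Z\|\lesssim\zeta$ and $Q_1X=0$.

*Step 3: an exactly centered line.* For $0<\alpha\le1$ put
$$X(\alpha)=\alpha^{H/2}X=Q_0X+\alpha Q_2X.$$
This is affine in $\alpha$. Suppose that $\alpha\ge\zeta^{1/2}$ and that $Y=(u,v,\alpha,1)$ satisfies $\|Y-X(\alpha)\|\lesssim\zeta$. Then $\|\alpha^{-H/2}Y-X\|\lesssim\zeta/\alpha$. Since $y$ is well scaled, (2.2) gives $u\in\operatorname{int}\mathcal K$ and
$$\delta(u,v;\alpha)\lesssim\zeta/\alpha. \tag{3.5}$$

*Step 4: the secant follows this line.* The vector $Y=Y_0+(1-\theta)Y_2\in\mathcal W_t$ satisfies $\|Y-X(1-\theta)\|\lesssim\zeta$. Its first component is well scaled, and its proximity is $\lesssim\zeta$ by (3.5).

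Let $Z^+\in\mathcal W_t$ be the image of the pair computed by the feasibility and centering steps. Its proximity is at most $\nu^*$. By Lemma 2.2, the first components of $Y$ and $Z^+$ differ by $\lesssim\zeta$. So do the second components, since each differs by $\lesssim\zeta$ from $1-\theta$ times the inverse of the first. Hence $\|Z^+-X(1-\theta)\|\lesssim\zeta$. Since $1/\theta\lesssim1$ and $X(\cdot)$ is affine,
$$\Big\|Z+\frac{1-\alpha}{\theta}(Z^+-Z)-X(\alpha)\Big\|\lesssim\zeta\qquad(0<\alpha\le1).$$

By (3.5), every trial value $\alpha\ge\zeta^{1/2}=\exp(-D/8)$ is accepted. Choose $j\ge0$ with $D/16\le2^j\ln2\le D/8$. The value $\alpha=2^{-2^j}$ satisfies $\alpha\nu\ge\nu^*$, so it is tried and accepted. ∎

**Lemma 3.7.** *Every run has $O(n(r\log n+\log L))$ main iterations.*

*Proof.* It suffices to count regular iterates. The set $\mathcal B$ cuts $[0,t_1]$ into $O(n)$ intervals, and $t_1\le12L$. Every completed iteration, except possibly the last, increases $t$ by at least $\theta$. So each interval contains $O(r\log n)$ iterates with $D<c_0\ln n$.

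For the other iterates, apply Lemma 3.6. In the left half of an interval, the distance from the left endpoint is multiplied by at least $17/16$. In the right half, the distance to the right endpoint is multiplied by at most $15/16$, or the interval is left. Each interval therefore contains $O(\log L)$ such iterates. ∎

### 3.5. Choice of the starting point

The function minimized in the next proof is the tropical Fermat–Weber objective; see [6].

**Lemma 3.8.** *For every nonempty $\mathcal C\subseteq\mathcal G$ there is a $p\in\mathcal G$ with $|\mathcal C\cap\mathcal P_i(p)|\ge|\mathcal C|/(r+1)$ for all $i$. In Algorithm 2, a balanced point can be selected with a $\Sigma_3^p$ oracle in time polynomial in $r$, $\log L$ and the number of previous runs.*

*Proof.* For $p\in\mathbb Z^{r+1}$ put
$$f(p)=\sum_{\xi\in\mathcal C}\max_{0\le j\le r}(\xi_j-p_j)+\frac{|\mathcal C|}{r+1}\sum_{j=0}^rp_j.$$
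A maximum is at least the mean, so $f$ is bounded below. Its values lie in $\mathbb Z/(r+1)$, so it has a minimizer $p$. Adding one integer to all coordinates does not change $f$, and we may take $p_0=0$.

Decreasing $p_i$ by one changes $f$ by $|\mathcal C\cap\mathcal P_i(p)|-|\mathcal C|/(r+1)$, which must be nonnegative. In particular, all the pyramids are nonempty. A point of $\mathcal P_0(p)$ shows that $p_i\ge-5L$, and a point of $\mathcal P_i(p)$ shows that $p_i\le5L$. Thus $p\in\mathcal G$.

Grid points have $O(r\log L)$ bits, and membership in $\mathcal C$ and $\mathcal P_i(p)$ is decidable in polynomial time. By Stockmeyer's theorem [17], the cardinality of such a set can be estimated within a factor $4/3$ in deterministic polynomial time with a $\Sigma_2^p$ oracle.

Accept $p$ if the estimate for each $|\mathcal C\cap\mathcal P_i(p)|$ is at least $1/(2(r+1))$ times the estimate for $|\mathcal C|$. The minimizer above is accepted, and every accepted point is balanced. Prefix search with a $\Sigma_3^p$ oracle finds an accepted point. ∎

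### 3.6. Complexity

**Theorem 3.9.** *Suppose that Assumption 1 and (1.1) hold.*

1. *Every run uses $O\big(n(r\log n+\log L)\log L\big)$ full NT-steps. Its total number of arithmetic operations and comparisons is at most $O(n^3)$ times this bound.*
2. *For some $p\in\{-5L,\dots,5L\}^r$, Run($p$) outputs an $\epsilon$-solution.*
3. *Algorithm 2 outputs an $\epsilon$-solution after $O(r^2\log L)$ runs, and hence after*
$$O\big(nr^2(r\log n+\log L)\log^2L\big)$$
*full NT-steps. Its only other work is the selection of balanced points, which does not access $M$ or $q$ and takes time polynomial in $r$ and $\log L$ with a $\Sigma_3^p$ oracle.*

*Proof.* A main iteration has at most $2m+1=O(\log L)$ NT-steps and $O(\log L)$ trial points. The powers of two needed at the start are computed by repeated squaring. Part 1 now follows from Lemma 3.7.

For $p=\xi^*$, the point $\xi^*$ lies in every pyramid. By Lemma 3.3 no index is returned, so Lemma 3.1 gives part 2.

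By Lemma 3.3, $\xi^*$ is never removed from $\mathcal C$. Each unsuccessful run removes at least a fraction $1/(4(r+1))$ of $\mathcal C$. There are therefore at most $4r(r+1)\ln(10L+1)$ unsuccessful runs. Lemmas 3.1 and 3.8 complete part 3. ∎

**Remark 3.10.** Some doubly logarithmic dependence on $1/\epsilon$ is necessary for rational algorithms. For the three-dimensional cone with $M=I$ and $q=(0,1,1)$, the first coordinate of an $\epsilon$-solution is within $O(\sqrt\epsilon)$ of $1/\sqrt2$. Its denominator is therefore $\Omega(\epsilon^{-1/4})$. Producing it requires $\Omega(\log\log(1/\epsilon))$ arithmetic operations.

## 4. Exact second-order cone feasibility

Let SOCF be the following problem. Given a product $\mathcal K$ of half-lines and second-order cones, an integer matrix $A$ and an integer vector $f$, decide whether $Ax=f$ has a solution $x\in\mathcal K$. It includes feasibility of rational convex quadratic inequalities and the sum-of-square-roots problem.

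A *straight-line program* is a sequence of arithmetic operations starting from $0$ and $1$. PosSLP asks whether the integer computed by a division-free program is positive. A polynomial-time computation with exact unit-cost rational arithmetic and comparisons can be simulated in $\mathrm P^{\mathrm{PosSLP}}$ [3]. Tarasov and Vyalyi [18] showed that PosSLP reduces to exact semidefinite feasibility.

We need the following consequence of the bounds of Basu and Roy [4].

**Lemma 4.1.** *Let a subset of $\mathbb R^k$ be defined by $l$ polynomial equations and weak inequalities of degree at most four, with integer coefficients of at most $B$ bits. If it is nonempty, it meets the ball about the origin of radius $2^{(B+\log l)2^{O(k)}}$. If it is bounded, it is contained in that ball.*

**Theorem 4.2.**

1. *SOCF belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*
2. *SOCF is decidable in deterministic polynomial time with oracles for PosSLP and for a $\Sigma_3^p$-complete problem. In particular, if $\mathrm P=\mathrm{NP}$, then $\mathrm{SOCF}\in\mathrm P^{\mathrm{PosSLP}}$.*
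3. *If $Ax=f$ has a solution in $\operatorname{int}\mathcal K$, then it has a rational one computed by a straight-line program, with division, of length polynomial in the input size.*

*Proof.* Let $S\ge n$ be the input size. By Lemma 4.1, there is a number $\varrho=2^{2^{O(S)}}\ge1$ such that a feasible instance has a solution of norm at most $\varrho$.

For an infeasible instance, the set
$$\{(x,t):\ x\in\mathcal K,\ \|x\|\le2\varrho,\ t\|Ax-f\|_2^2=1\}$$
is bounded by compactness. Lemma 4.1 then gives $g=2^{-2^{O(S)}}$ such that $\|Ax-f\|_2^2\ge g$ for all $x\in\mathcal K$ with $\|x\|\le2\varrho$. Both $\varrho$ and $g$ may be chosen as functions of $S$ alone, computable by $O(S)$ squarings.

Put $\gamma=g/(8\varrho^2)$ and
$$F(x)=\|Ax-f\|_2^2+\gamma\|x\|^2.$$
In the feasible case, $\min_{\mathcal K}F\le\gamma\varrho^2$. In the infeasible case, $F>4\gamma\varrho^2$ throughout $\mathcal K$.

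The minimizer $x^\circ$ of $F$ on $\mathcal K$ solves the monotone SCLCP with $M=A^*A+\gamma I$ and $q=-A^*f$, where the adjoint refers to the trace inner product on $V$. It satisfies $\|x^\circ\|\le\|f\|_2/\sqrt\gamma$. Take $\epsilon=\gamma/3$. Then Assumption 1 and (1.1) hold with $\log L=O(S)$. Every $\epsilon$-solution $(x,s)$ satisfies
$$\begin{aligned}F(x)-F(x^\circ)&\le2\langle Mx+q,x-x^\circ\rangle-\gamma\|x-x^\circ\|^2\\&\le2\epsilon+2\epsilon\|x-x^\circ\|-\gamma\|x-x^\circ\|^2\\&\le2\epsilon+\epsilon^2/\gamma\le\gamma.\end{aligned} \tag{4.1}$$
So the instance is feasible exactly when $F(x)\le2\gamma\varrho^2$.

For part 1, guess $p\in\mathcal G$, which has $O(S^2)$ bits, and simulate Run($p$). Discard the guess if an index is returned. Otherwise the last test gives the correct answer, by Lemma 3.1. By Theorem 3.9, some guess succeeds, and the simulation takes polynomial time with a PosSLP oracle. Using Algorithm 2 instead of guessing proves part 2.

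For part 3, apply Lemma 4.1 to $\{(x,t):Ax=f,\ t\ge1,\ tx-e\in\mathcal K\}$. After enlarging $\varrho=2^{2^{O(S)}}$, there is a solution with $x\succeq e/\varrho$ and $\|x\|\le\varrho$.

Replace $f$ by $f-Ae/\varrho$ in the definition of $F$, so that again $\min_{\mathcal K}F\le\gamma\varrho^2$. Estimate (4.1) holds for every $\gamma>0$. A successful run therefore produces a point $\hat x=x+e/\varrho$ with
$$\hat x\succeq e/\varrho,\qquad\|A\hat x-f\|_2\le\sqrt{2\gamma}\,\varrho.$$
The pseudoinverse $A^\dagger$ is rational and has polynomial bit size. For a sufficiently small $\gamma=2^{-2^{O(S)}}$, the point $\hat x-A^\dagger(A\hat x-f)$ is an exact solution in $\operatorname{int}\mathcal K$. The arithmetic operations performed on this fixed input, with the comparisons deleted, form the required program. ∎

Two questions remain open. The first is whether balanced points, or a substitute for them, can be selected in polynomial time. This would give $\mathrm{SOCF}\in\mathrm P^{\mathrm{PosSLP}}$ unconditionally. The second is whether the results extend to semidefinite cones. The essential use of rank two is in (3.4), where two scalar tests control both eigenvalues of a factor.
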